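\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hnu}{\widehat\nu}
\newcommand{\hu}{\widehat u}
\newcommand{\heta}{\widehat\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
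\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Offline Learning of Monotone Mean-Field Games with a Hidden Representation:\\ Polynomial Time in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{makkar} showed that equilibria of mean-field games can be learned from logged data when the population acts through an unknown $d$-dimensional aggregate. Their method searches a finite model class, and they ask for an efficient one. We give one for Lasry--Lions games, in which rewards are monotone and transitions do not depend on the population. This class contains their routing benchmark. The algorithm needs no model class and no oracle: it alternates clustering with least squares and then solves a linear program.

We assume that rewards are Lipschitz, that logging policies explore all state--action pairs, and that, for each $\eps$-equilibrium and each stage, a fraction $p$ of the logs has nearly the same hidden aggregate. The logging distribution is otherwise arbitrary. For every fixed $d$, the algorithm then finds an $\eps$-equilibrium with time, episodes and snapshot size polynomial in the size of the game and the remaining parameters. For cocoercive games, which include congestion games, $\eps^{-O(d)}/p$ episodes suffice up to a factor independent of $\eps$ and $p$, and an exponent linear in $d$ is necessary. The proofs rest on a reciprocity principle: in a monotone game, the directions in which rewards vary are themselves features of the hidden representation. If either half of the Lasry--Lions condition is dropped, the case $d=1$ is already as hard as learning logarithmic juntas and, with noisy rewards, as learning parities with noise.
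\end{abstract}

\section{Introduction}

In a road network or a supply chain, an agent feels the rest of the population through a few aggregates, such as the loads on shared links. An analyst who holds only logs may not know what these aggregates are. \citet{makkar} formalized this situation as a mean-field game (MFG) that depends on the population law $\nu$ through an unknown statistic $m=\EE_\nu[f^\star]\in\RR^d$. Each logged episode contains the trajectory and rewards of one agent, together with a sample of the population. They bound the Nash gap of a procedure that enumerates a finite class of candidate models and optimizes an interval estimate of the gap over all policies. The procedure is intractable, so their experiments use a neural network without a guarantee. They leave open the question that decides whether the framework can scale: \emph{can a hidden representation be exploited in polynomial time?}

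There are two obstacles. Fitting a function of unknown linear statistics under an arbitrary input distribution is a hard learning problem, even with a single statistic. Moreover, a fitted game may have spurious equilibria at populations that the data do not cover. The learner cannot check coverage directly, because closeness of populations is defined by the hidden representation.

We show that the monotonicity condition of \citet{ll} removes both obstacles. This condition is normally used to prove uniqueness or the convergence of a solver. Here it has another consequence: up to a constant, the difference of any two reward vectors is a linear combination of the coordinates of $f^\star$. In a routing game, this says that the routes that suffer from a congested link are the routes that load it. Averages of logged rewards can therefore serve as features. We prove that refining these features by local linear regression cannot stall before the rewards are well predicted. The same fact allows planning with logged populations in place of unlogged ones that have the same aggregate, without identifying which ones they are.

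\subsection{Contributions}

All positive results concern Lasry--Lions games with Lipschitz rewards and exploratory logging policies (Assumptions~\ref{a:rep}--\ref{a:exp}).
\begin{enumerate}
\item We give a \textbf{distribution-free representation learner}. From one reward per episode and stage, it reconstructs the full reward vectors of the logged populations in mean square. It runs in polynomial time for fixed $d$ (Theorem~\ref{t:fit}).
\item We obtain an \textbf{efficient offline equilibrium learner} for fixed $d$. On the population side, it needs coverage only of the true aggregates of $\eps$-equilibria, one stage at a time (Theorem~\ref{t:main}). For cocoercive games, the exponent of $1/\eps$ has the optimal order $d$ (Theorem~\ref{t:coco} and Proposition~\ref{p:lower}).
\item We prove \textbf{computational hardness outside the Lasry--Lions class}, conditional on the hardness of learning juntas or noisy parities. It holds for $d=1$ under the same exploration and coverage conditions (Theorem~\ref{t:hard}).
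\end{enumerate}
Our guarantee does not contain that of \citet{makkar}. Theirs permits population-dependent transitions, needs no exploration floor, and has no explicit dependence on the number of states. Ours uses no model class, and both the number of episodes and the snapshot size are polynomial in the number of states.

\subsection{Notation}

We write $\Delta(\cY)$ for the laws on a finite set $\cY$, $\ip{\cdot}{\cdot}$ for the standard inner product, $\one$ for the all-ones vector, and $\mathbf e_y$ for a coordinate vector. Products, quotients and inequalities of vectors are coordinatewise. The symbols $\EE_n$, $\Var_n$ and $\sd_n$ denote the empirical mean, variance and standard deviation over episodes $n\in[N]$. The constants $c_0,c_1,c_2$, those in $O(\cdot)$, and the degrees in $\poly(\cdot)$ are absolute.

\section{Monotone Mean-Field Games with Hidden Representations}

\subsection{The game}

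Stage $h\in\{0,\dots,H-1\}$ has a finite set $\cY_h=\mathcal X_h\times\mathcal A$ of state--action pairs. Put $S=\max_h|\cY_h|$. When the population law is $\nu\in\Delta(\cY_h)$, the rewards form a vector $r_h(\nu)\in[0,1]^{\cY_h}$.

\begin{assumption}[Hidden representation]\label{a:rep}
There are unknown maps $f_h^\star:\cY_h\to\RR^d$ with $\|f_h^\star(y)\|_2\le1$ and a constant $L\ge1$ such that, with $F_h\nu=\sum_y\nu(y)f_h^\star(y)$,
\[
\|r_h(\nu)-r_h(\nu')\|_\infty\le L\|F_h\nu-F_h\nu'\|_2\qquad\text{for all }\nu,\nu'\in\Delta(\cY_h).
\]
\end{assumption}

\begin{assumption}[Lasry--Lions condition]\label{a:mon}
\emph{(i)} The transition kernels do not depend on the population. \emph{(ii)} For all $h$ and all $\nu,\nu'\in\Delta(\cY_h)$, we have $\ip{r_h(\nu)-r_h(\nu')}{\nu-\nu'}\le0$.
\end{assumption}

We do not assume strict monotonicity, differentiability or a potential. A Markov policy $\pi$ induces a flow $\nu^\pi=(\nu_h^\pi)_h$ of state--action laws, with aggregates $m_h^\pi=F_h\nu_h^\pi$. The flows of all policies form a polytope $\cD$, described by the usual linear flow constraints. The value of $\pi$ against a population playing $\eta$, and the Nash gap of $\eta$, are
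\[
J(\pi;\eta)=\sum_h\ip{r_h(\nu_h^\eta)}{\nu_h^\pi},\qquad \gap(\eta)=\max_\pi J(\pi;\eta)-J(\eta;\eta).
\]
An \emph{$\eps$-equilibrium} is a policy with gap at most $\eps$.

The game is \emph{cocoercive} if (ii) holds in the stronger form
\begin{equation}\label{e:coco}
\|r_h(\nu)-r_h(\nu')\|_\infty^2\le-L\ip{r_h(\nu)-r_h(\nu')}{\nu-\nu'}.
\end{equation}
A congestion game has $r(\nu)=r^0-F^\top\ell(F\nu)$, where $\ell$ applies a nondecreasing $L$-Lipschitz latency to each coordinate. It satisfies \eqref{e:coco}, because $\|\ell(m)-\ell(m')\|_2^2\le L\ip{\ell(m)-\ell(m')}{m-m'}$. After rescaling its features, the routing game of \citet{makkar} has this form.

\subsection{Rewards reveal the representation}

Assumption~\ref{a:rep} restricts the input of $r_h$. Monotonicity transfers the restriction to its output.

\begin{proposition}[Reciprocity]\label{p:rec}
Under Assumptions~\ref{a:rep} and~\ref{a:mon}, all laws $\mu,\mu',\nu,\nu'\in\Delta(\cY_h)$ satisfy
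\[
|\ip{r_h(\mu)-r_h(\mu')}{\nu-\nu'}|\le5\sqrt{L\|F_h\nu-F_h\nu'\|_2}.
\]
In particular, $r_h(\mu)-r_h(\mu')$ lies in the span of $\one$ and the $d$ coordinates of $f_h^\star$.
\end{proposition}

\subsection{Approximate equilibria as witnesses}

A policy that is far from equilibrium does measurably worse than some approximate equilibrium, against the population of that equilibrium. These are therefore the only populations that the data have to cover.

\begin{proposition}[Witness]\label{p:wit}
Under Assumptions~\ref{a:rep} and~\ref{a:mon}(i), if $\gap(\eta)>\eps>0$, then some $\eps$-equilibrium $\pi$ satisfies $J(\pi;\pi)-J(\eta;\pi)>\eps^2/(16LH)$.
\end{proposition}

Both propositions are proved in App.~\ref{app:struct}.

\section{Offline Learning Framework}

\subsection{Offline data and coverage}

We use the observation model of \citet{makkar}, and we also allow noisy rewards. There are $N$ independent episodes. In episode $n$, an unobserved policy $\rho_n$ is drawn from an unknown distribution $\fp$; write $\nu_{n,h}=\nu_h^{\rho_n}$. We see the pairs $(Y_{n,h})_h$ visited by one agent playing $\rho_n$. We also see rewards $R_{n,h}\in[0,1]$ whose mean given $(\rho_n,Y_{n,h})$ is $r_h(\nu_{n,h})(Y_{n,h})$. Finally, at each stage we see a snapshot of $K$ independent draws from $\nu_{n,h}$, with histogram $\hnu_{n,h}$. Given $\rho_n$, the snapshots are independent of the agent's trajectory and rewards. The initial law, the transitions, the rewards and the features are all unknown.

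\begin{assumption}[Exploration]\label{a:exp}
There are $\lambda>0$ and $C\ge1$ such that, for $\fp$-almost every $\rho$, we have $\nu_h^\rho\ge\lambda\one$ and $\nu_h^\pi\le C\nu_h^\rho$ for all $h$ and $\pi$.
\end{assumption}

Thus $S\le1/\lambda$. One may always take $C=1/\lambda$, but $C$ can be much smaller. For $H=1$ it is at most the reciprocal of the least action probability, whatever the number of states. The learner is given $d$, $L$ and $C$, or upper bounds on them.

Assumption~\ref{a:exp} concerns individual agents, and it can hold when only one population is ever logged. For populations, call a policy $\pi$ \emph{$(\theta,p)$-covered} if
\[
\fp\{\rho:\|m_h^\rho-m_h^\pi\|_2\le\theta\}\ge p\qquad\text{for every }h.
\]
This condition involves only the true representation. Every logged law may be far from $\nu_h^\pi$, and different episodes may cover different stages.

Let $M(b)$ be the least number such that, for each $h$, the aggregate $m_h^\rho$ lies almost surely in a union of $M(b)$ sets of diameter at most $b$. For $b\le1$ we have $M(b)\le(5/b)^d$.

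\subsection{Learning algorithm}

Each stage is treated separately, so we drop $h$. Put $q=\hnu_1$ and
\[
\ip{g}{g'}_q=\sum_yq(y)g(y)g'(y),\qquad g^\circ=g-\ip gq\one .
\]
Adding a constant to a reward vector does not affect incentives, so we estimate the centered vectors $r(\nu_n)^\circ$. For an accuracy $\alpha\in(0,1)$ and a small constant $c_0$, set
\[
b=c_0\Big(\frac{\alpha}{dCL}\Big)^9,\qquad \zeta^2=\frac b{8C},\qquad T=\min\{t\ge1:2^t\ge(1+t/\zeta^2)^d\},\qquad \omega=26\,TLb.
\]
Note that $T=O(d\log(2d/\zeta))$. For a quadratic form $D$, the rule $\textsc{Cluster}(D,\omega)$ partitions the episodes as follows. It takes the first unassigned episode $j$ as a center, forms a cell from all unassigned $n$ with $D(\hnu_n-\hnu_j)\le\omega$, and repeats.

\begin{algorithm}[ht]
\caption{Reward completion at one stage}\label{alg}
\begin{algorithmic}[1]
\State Set $\tilde u_n=\big(R_n\mathbf e_{Y_n}/\hnu_n(Y_n)\big)^\circ$ and $D_1=0$.
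\For{$t=1,\dots,T$}
\State Let $\cP_t=\textsc{Cluster}(D_t,\omega)$, and let $\bar\nu_n^t$ be the mean histogram in the cell of $n$.
\State In each cell, regress $\tilde u_n$ on $\hnu_n$ by ordinary least squares. Call the fitted vectors $\hu_n^t$.
\State Set $\widehat\Gamma_t=-\EE_n\ip{\hu_n^t}{\hnu_n-\bar\nu_n^t}$ and $D_{t+1}(v)=D_t(v)+\Var_n\ip{\hu_n^t}v$.
\EndFor
\State \Return $\hu_n=\hu_n^t$, $n\in[N]$, for a round $t$ that minimizes $\widehat\Gamma_t$.
\end{algorithmic}
\end{algorithm}

The form $D_t$ is the learned representation. It is the squared distance between mean-pooled features, and those features are the reward predictions of earlier rounds with their average removed. If some $\hnu_n(Y_n)$ vanishes, the output is arbitrary.

\subsection{Planning algorithm}

Let $\widetilde\cD$ be the flow polytope of the empirical initial law and empirical transitions. Given $p$, let $\cW=\{w\in\Delta([N]):w_n\le2/(pN)\text{ for all }n\}$. For $(\nu,w)$ and $(\nu',w')$ in $\widetilde\cD\times\cW^H$, define
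\begin{equation}\label{e:psi}
\Psi(\nu,w;\nu',w')=\sum_h\sum_jw'_{h,j}\Big[\ip{\hu_{j,h}}{\hnu_{j,h}-\nu_h}+\sum_nw_{h,n}\ip{\hu_{n,h}}{\nu'_h-\hnu_{j,h}}\Big].
\end{equation}
Since $\sum_jw'_{h,j}=1$, this function is affine in $(\nu,w)$ and affine in $(\nu',w')$. The problem $\min_{(\nu,w)}\max_{(\nu',w')}\Psi$ is therefore a linear program. The planner solves it and returns a policy $\heta$ whose empirical flow is the optimal $\nu$.

The minimizer proposes a flow together with a mixture of logged reward vectors. The maximizer looks for a group of episodes under which the proposal would contradict monotonicity or optimality. No reward is ever evaluated at an unlogged population. With rational parameters, both algorithms use only rational linear algebra and linear programming, and they take time polynomial in $T$ and the size of their input.

\section{Provably Efficient Representation and Equilibrium Learning}

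\subsection{Reward completion from data}

\begin{theorem}[Reward completion]\label{t:fit}
Suppose Assumptions~\ref{a:rep}--\ref{a:exp} hold, and let $\alpha,\delta\in(0,1)$. If
\begin{equation}\label{e:NK}
N\ge\frac{c_1CS^2H^2}{\lambda^3b}\Big(M(b)+\log\frac{NH}\delta\Big),\qquad K\ge\frac{c_1}{\lambda b^2}\log\frac{2NHS}\delta,
\end{equation}
then with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $\EE_n\|\hu_{n,h}-r_h(\nu_{n,h})^\circ\|_q^2\le\alpha^2$ at every stage.
\end{theorem}

No density, symmetry or nondegeneracy of $\fp$ is required. The only term in \eqref{e:NK} that can be exponential in $d$ is the covering number of the true logged aggregates.

The proof, in App.~\ref{app:fit}, has three steps. By reciprocity, the learned features do not separate episodes with close aggregates, so there are never more than $M(b)$ cells. The features also lie near a $d$-dimensional space, so in some round they add little that is new. In that round, the within-cell covariance of rewards and populations has small trace. For a general function this would say nothing about the fit. For a monotone function it forces the rewards to be nearly affine on the cells.

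\subsection{Nash-gap guarantee}

The planner competes with every covered policy, whichever these are.

\begin{theorem}[Covered comparators]\label{t:plan}
In the setting of Theorem~\ref{t:fit}, fix $\theta\ge0$ and $p\in(0,1]$. With probability at least $1-\delta$, every $(\theta,p)$-covered policy $\pi$ satisfies
\[
J(\pi;\pi)-J(\heta;\pi)\le20H\alpha\sqrt{C/p}+13H\sqrt{L\theta}.
\]
\end{theorem}

Combining this with Proposition~\ref{p:wit} gives the main result. Put $\theta_\eps=(\eps/(21H))^4/L^3$.

\begin{theorem}[Efficient equilibrium learning]\label{t:main}
Suppose Assumptions~\ref{a:rep}--\ref{a:exp} hold, $\eps\in(0,1]$, and every $\eps$-equilibrium is $(\theta_\eps,p)$-covered. Take $\alpha=\eps^2\sqrt{p/C}/(640LH^2)$. Under \eqref{e:NK}, we have $\gap(\heta)\le\eps$ with probability at least $1-\delta$. In particular, it suffices to use
\[
\poly\Big(\frac1\lambda,\log\frac1\delta\Big)\cdot\Big(\frac{2dCLH}{p\,\eps}\Big)^{O(d)}
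\]
episodes and time, with snapshots of size $K=\poly(d,C,L,H,1/\lambda,1/p,1/\eps,\log(1/\delta))$.
\end{theorem}

The exponent is $O(d)$, although an equilibrium is a path of $dH$ aggregates.

\subsection{Sharper bounds}

When the logged aggregates have a density bounded below near the equilibria, $p$ is at least of order $\theta_\eps^d$, and Theorem~\ref{t:main} gives $\eps^{-O(d^2)}$. For cocoercive games we can take $p$ out of the exponentiated factor. Let $B\ge1$ be a known constant such that, for almost all $\rho,\rho'$, all $h$ and all $v\perp\one$,
\begin{equation}\label{e:B}
|\ip{r_h(\nu_h^\rho)-r_h(\nu_h^{\rho'})}v|\le B\,s_h(v),\qquad s_h(v)=\sd_{\rho\sim\fp}\ip{r_h(\nu_h^\rho)}v.
\end{equation}
Every game and logging distribution admit a finite $B$. Indeed, the essential supremum of the left side is a seminorm on a finite-dimensional space, and it vanishes wherever $s_h$ does.

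Add one \emph{averaging step} to Algorithm~\ref{alg}. Cluster the episodes with the form $v\mapsto\Var_n\ip{\hu_n}v$ and threshold $\alpha^2$, and replace each $\hu_n$ by the mean of $\tilde u$ over its new cell.

\begin{theorem}[Cocoercive games]\label{t:coco}
In the setting of Theorem~\ref{t:main}, assume also \eqref{e:coco}. Use the averaging step, take $\alpha=c_2\eps^4/(BC^{3/2}L^3H^4)$, and multiply the lower bound on $N$ in \eqref{e:NK} by $1/p$. Then $\gap(\heta)\le\eps$ with probability at least $1-\delta$. It suffices to use
\[
N=\frac1p\cdot\poly\Big(\frac1\lambda,\log\frac1{p\delta}\Big)\cdot\Big(\frac{2dBCLH}\eps\Big)^{O(d)}
\]
episodes, and the dependence on $\log(1/p)$ can be removed (App.~\ref{app:sharp}).
\end{theorem}

If the logs contain more rewards, the planner alone is enough, and $d$ matters only through $p$.

\begin{corollary}[Labelled snapshots]\label{c:full}
In the setting of Theorem~\ref{t:main}, suppose the exact rewards of the snapshot agents are also logged. Then the planner finds an $\eps$-equilibrium with probability $1-\delta$, with $N$, $K$ and time bounded by $\poly(L,H,1/\lambda,1/p,1/\eps,\log(1/\delta))$, uniformly in $d$.
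\end{corollary}

Theorems~\ref{t:plan} and~\ref{t:main} are proved in App.~\ref{app:plan}. The last two results are proved in App.~\ref{app:sharp}.

\section{Lower Bounds}

A $k$-junta is a Boolean function of $n$ bits that depends on at most $k$ of them. The known algorithms for learning juntas from uniform examples take time $n^{\Omega(k)}$ \citep{mos,valiant}. Problems of this kind, and learning parities with noise (LPN), have long served as hardness assumptions \citep{bfkl}.

\begin{theorem}[Both halves of the Lasry--Lions condition are needed]\label{t:hard}
Drop either part of Assumption~\ref{a:mon}, and keep all other hypotheses of Theorem~\ref{t:main}. If part (i) is dropped, let transitions be $L$-Lipschitz functions of the aggregate, with values defined as in \citet{makkar}. Suppose that for $d=1$ and $H\le2$ some algorithm finds an $\eps$-equilibrium with probability $1-\delta$, with $N$, $K$ and time polynomial in $C,L,1/\lambda,1/p,1/\eps,1/\delta$.
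\begin{enumerate}
\item[(a)] If it does so for noiseless rewards, then $\log_2n$-juntas are learnable from uniform examples in polynomial time.
\item[(b)] If it does so for noisy rewards, then LPN with noise rate $1/4$ is solvable in polynomial time.
\end{enumerate}
\end{theorem}

On the one-step games used for (a), the bound of \citet{makkar} requires only polynomial $N$ and $K$. Their general guarantee therefore has no polynomial-time counterpart unless such juntas are easy to learn. The next two limits are unconditional.

\begin{proposition}[Statistical limits]\label{p:lower}
The following hold for cocoercive games with $H=L=1$ and $C\le4$, even if each episode reveals its exact population and full reward vector.
\begin{enumerate}
\item[(a)] Let $\eps\le1/(100d^2)$. There are two games with $\lambda=1/(4d)$ and $B\le10\sqrt d$ in which every $\eps$-equilibrium is $(\theta_\eps,\theta_\eps^d)$-covered, such that finding an $\eps$-equilibrium with probability $2/3$ in both requires $N\ge\frac13(100d^2\eps)^{-d}$.
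\item[(b)] There are two games with $d=1$ and $\lambda=1/3$, each with a unique equilibrium that is $(0,1)$-covered, which generate the same data and have no common $0.01$-equilibrium.
\end{enumerate}
\end{proposition}

For the parameters in (a) and fixed $d$, Theorem~\ref{t:coco} shows that the sample complexity is $\eps^{-\Theta(d)}$ as $\eps\to0$. Part (b) shows that coverage of exact equilibria cannot replace coverage of approximate ones. The proofs are in App.~\ref{app:lower}.

\section{Related Work}

\paragraph{Offline equilibrium learning.}
The model and the question are due to \citet{makkar}, who build on the interval method of \citet{zbj}. \citet{brunn} give a deep offline algorithm for MFGs. \citet{jiang} study coverage in offline congestion games with finitely many players and known facilities. We know of no earlier polynomial-time offline guarantee with an unknown population representation.

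\paragraph{Monotone games and operators.}
Equilibria of a given monotone MFG can be computed by mirror descent or by monotone-inclusion methods \citep{perolat,aydin,bayraktar}. \citet{bemporad} fit parametric monotone games to data. For linear rewards, the span statement in Proposition~\ref{p:rec} reduces to the classical fact that a monotone matrix and its transpose have the same kernel \citep[Chapter~20]{bc}. The inequality in Theorem~\ref{t:plan} is of the type introduced by \citet{minty}. Our linear program is a finite, noise-tolerant form of the extension theorem of \citet{df}, and it is related to the accuracy certificates of \citet{nor}. Inequality \eqref{e:transport} below is the transportation formula of \citet{bss}.

\paragraph{Multi-index models.}
Monotone single-index models can be learned efficiently under arbitrary distributions \citep{ks,kkks}. \citet{lsr} extend this to vector outputs and also reuse predictions as features. They observe the whole output and assume a strongly monotone gradient link whose inverse lies in the span of a known basis. Alternating local regression with metric updates goes back at least to \citet{hjps}. \citet{dikz} grow a subspace from conditional moments under Gaussian inputs. Algorithm~\ref{alg} has the same outline, with reciprocity and Lemma~\ref{l:affine} in place of assumptions on the input distribution. Its determinant argument is the standard elliptical potential, used for representation learning by \citet{flambe}.

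\section{Conclusion and Future Work}

For Lasry--Lions games with Lipschitz rewards, exploratory logs and coverage of approximate equilibria, a hidden representation of fixed dimension can be exploited in polynomial time. Under standard hardness assumptions, neither half of the Lasry--Lions condition can simply be dropped.

We have not optimized the constants in the exponents, and the bounds are not practical at the dimension $d=56$ of the routing benchmark. Two questions remain open. The first is whether the factor $p^{-O(d)}$ is needed by efficient algorithms for general monotone games. The second is whether snapshots much smaller than the state space suffice in polynomial time.

\appendix
\section{Proofs}

\subsection{Structural facts}\label{app:struct}

\begin{proof}[Proof of Proposition~\ref{p:rec}]
Drop $h$, and put $v=\nu-\nu'$, $z=\mu-\mu'$ and $x=L\|Fv\|_2$. By continuity, we may assume that $\mu$ and $\mu'$ have full support. Fix $s>0$ and let $\mu_j=\mu'+jz/k$. For large $k$, each $\mu_{j+1}+sv/k$ with $0\le j<k$ is a law, and monotonicity gives
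\[
\ip{r(\mu_{j+1}+sv/k)-r(\mu_j)}{z+sv}\le0.
\]
Replacing $r(\mu_{j+1}+sv/k)$ by $r(\mu_{j+1})$ changes the left side by at most $(sx/k)(2+2s)$. Summing over $j$ gives $\ip{r(\mu)-r(\mu')}{z+sv}\le2sx(1+s)$. Since $\ip{r(\mu)-r(\mu')}z\ge-2$,
\[
\ip{r(\mu)-r(\mu')}v\le2/s+2x+2sx.
\]
The infimum over $s$ is $4\sqrt x+2x$, which is at most $5\sqrt x$ when $x\le1/4$. For larger $x$, use the trivial bound $2$. Exchanging $\mu$ and $\mu'$ gives the absolute value. Finally, every vector in $\ker F\cap\one^\perp$ is a multiple of a difference of laws, so it is orthogonal to $r(\mu)-r(\mu')$. This proves the span statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:wit}]
For flows, let inner products include the sum over stages. Define the continuous function $\psi(\nu)=\max_{\mu\in\cD}\ip{r(\nu)}{\mu-\nu^\eta}\ge0$. Then $\psi(\nu^\eta)=\gap(\eta)>\eps$. Put $s=\eps/(8LH)<1$ and $t(\nu)=\min\{1-s,\eps/\psi(\nu)\}$, with $\eps/0=\infty$. The correspondence
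\[
\nu\mapsto t(\nu)\nu^\eta+(1-t(\nu))\operatorname*{arg\,max}_{\mu\in\cD}\ip{r(\nu)}\mu
\]
on $\cD$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\nu=t\nu^\eta+(1-t)\mu$. Let $\pi$ have flow $\nu$. Then
\[
\gap(\pi)=t\psi(\nu)\le\eps,\qquad J(\pi;\pi)-J(\eta;\pi)=(1-t)\psi(\nu)\ge s\psi(\nu).
\]
If $t<1-s$, then $\psi(\nu)=\eps/t>\eps$. If $t=1-s$, then $\|\nu_h-\nu_h^\eta\|_1\le2s$ for all $h$, so $\psi(\nu)\ge\psi(\nu^\eta)-4LHs>\eps/2$. In both cases $s\psi(\nu)>\eps^2/(16LH)$.
\end{proof}

\subsection{Reward completion}\label{app:fit}

\subsubsection{Snapshots and noise}

By \eqref{e:NK} and the multiplicative Chernoff bound, with probability at least $1-\delta/5$,
\begin{equation}\label{e:snap}
|\hnu_{n,h}-\nu_{n,h}|\le\iota\,\nu_{n,h}\quad\text{for all }n,h,
\end{equation}
where $\iota=b/2\le1/3$. Condition on all policies and snapshots, assume \eqref{e:snap}, and fix a stage. By Assumption~\ref{a:exp}, $\hnu_n\ge\lambda\one/2$ and $q/(2C)\le\hnu_n\le2Cq$. For any laws $\nu,\nu'\le2Cq$,
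\begin{equation}\label{e:norm}
\|\nu-\nu'\|_1\le\|(\nu-\nu')/q\|_q\le2\sqrt C,\qquad|\ip g{\nu-\nu'}|\le2\sqrt C\|g\|_q.
\end{equation}
The bound $2\sqrt C$ holds because $\nu/q$ and $\nu'/q$ are nonnegative with squared norms at most $2C$.

Write $u(\nu)=r(\nu)^\circ$, $u_n=u(\hnu_n)$ and $z_n=\hnu_n/q$. Then $\|u_n\|_q\le1/2$. Centering does not change pairings with differences of laws, so $u$ is monotone. By Proposition~\ref{p:rec}, all differences $u_n-u_j$ lie in a subspace $V$ of dimension at most $d$.

The vectors $\tilde u_n$ are conditionally independent, with $\|\tilde u_n\|_q\le2/\lambda$ and mean $(r(\nu_n)\nu_n/\hnu_n)^\circ$. This mean is within $3\iota/2$ of $r(\nu_n)^\circ$, which is within $L\iota$ of $u_n$. For small $c_0$, the sum of these errors is at most $\zeta/2$. Let $\xi_n$ be $\tilde u_n$ minus its mean.

For an array $a=(a_n)$ of vectors, put $\|a\|_N^2=\EE_n\|a_n\|_q^2$. For a partition $\cP$, let $\Q_\cP$ be the orthogonal projection of $\RR^N$ onto the sequences that are linear in $\hnu_n$ on each cell. It fixes sequences that are constant on cells, since $\ip\one{\hnu_n}=1$. Applied coordinatewise to arrays, it is an orthogonal projection for $\|\cdot\|_N$, and $\hu^t=\Q_{\cP_t}\tilde u$. Write $M=M(b)$.

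\begin{lemma}[Uniform noise bound]\label{l:noise}
With probability at least $1-\delta/5$, the following holds at all stages. Every partition $\cP$ with at most $M$ cells that \textsc{Cluster} produces from some form and threshold satisfies $\|\Q_\cP\xi\|_N\le\zeta/2$, and hence $\|\Q_\cP(\tilde u-u)\|_N\le\zeta$. If the lower bound on $N$ is multiplied by $1/p$, then $\|\Q_\cP\xi\|_N\le\zeta\sqrt p/2$.
\end{lemma}

\begin{proof}
The partition is determined by which of the $N^2$ matrices $(\hnu_n-\hnu_j)(\hnu_n-\hnu_j)^\top$ lie in a halfspace of $\RR^{S^2}$. By Sauer's lemma, there are at most $(N^2+1)^{S^2+1}$ such partitions. This family does not depend on $\xi$.

For one partition, the range of $\Q_\cP$ on arrays has dimension at most $MS^2$. Its unit sphere has a $1/2$-net of size at most $5^{MS^2}$, and $\|\Q_\cP\xi\|_N$ is at most twice the maximum of $\EE_n\ip{a_n}{\xi_n}_q$ over the net. By Hoeffding's inequality, each of these averages exceeds $s$ with probability at most $\exp(-N\lambda^2s^2/8)$. Take $s=\zeta/4$, or $s=\zeta\sqrt p/4$, and apply a union bound with \eqref{e:NK}.
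\end{proof}

\subsubsection{Small covariance forces an affine fit}

Let $\bar\nu_n$ be the mean histogram in the cell of $n$, and put $\Gamma(\cP)=-\EE_n\ip{u_n}{\hnu_n-\bar\nu_n}$.

\begin{lemma}[Affine approximation]\label{l:affine}
Every partition satisfies $\Gamma(\cP)\ge0$ and $\|u-\Q_\cP u\|_N^2\le21\,dCL^{3/2}\sqrt{\Gamma(\cP)}$.
\end{lemma}

\begin{proof}
For $w\in\Delta([N])$, let $\bar u_w$ and $\bar\nu_w$ be the $w$-averages of $u_n$ and $\hnu_n$. Put
\[
\gamma(w)=\ip{\bar u_w}{\bar\nu_w}-\sum_nw_n\ip{u_n}{\hnu_n}=-\frac12\sum_{n,j}w_nw_j\ip{u_n-u_j}{\hnu_n-\hnu_j}.
\]
Every pair $(n,j)$ contributes a nonnegative amount. Averaging $\ip{u(\mu)-u_n}{\mu-\hnu_n}\le0$ over $n$ gives
\begin{equation}\label{e:transport}
\ip{u(\mu)-\bar u_w}{\mu-\bar\nu_w}\le\gamma(w)\qquad\text{for every law }\mu.
\end{equation}
Let $g=u(\bar\nu_w)-\bar u_w$ and $s=1/(4CL)$. Since $\ip gq=0$, $\|g\|_\infty\le2$ and $\bar\nu_w\ge q/(2C)$, the vector $\mu=\bar\nu_w+sqg$ is a law. It satisfies $\|\mu-\bar\nu_w\|_1\le s\|g\|_q$. By Assumption~\ref{a:rep}, the left side of \eqref{e:transport} is then at least $(s-Ls^2)\|g\|_q^2\ge\frac34s\|g\|_q^2$. Hence
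\begin{equation}\label{e:jensen}
\|u(\bar\nu_w)-\bar u_w\|_q\le\tfrac73\sqrt{CL\gamma(w)}.
\end{equation}

Fix a cell $I$. Let $\EE_I$ denote the average over $I$, and let $\gamma_I$ be the value of $\gamma$ at the uniform weights on $I$. Let $\Phi$ be the set of $\phi\in[-1,1]^I$ with $\EE_I\phi=0$. For $\phi\in\Phi$, the weights $w=(1+\phi)/|I|$ satisfy $\gamma(w)\le4\gamma_I$. Apply \eqref{e:jensen} to these weights and to the uniform ones. With Assumption~\ref{a:rep} and \eqref{e:norm}, this gives
\[
\|\EE_I\phi_nu_n\|_q\le7\sqrt{CL\gamma_I}+L\|\EE_I\phi_nz_n\|_q.
\]
Take a unit vector $e\in V$ and put $a_n=\ip e{u_n}_q\in[-\frac12,\frac12]$. By the minimax theorem,
\[
\min_{\|k\|_q\le L}\max_{\phi\in\Phi}\EE_I\phi_n\big(a_n-\ip k{z_n}_q\big)=\max_{\phi\in\Phi}\big(\EE_I\phi_na_n-L\|\EE_I\phi_nz_n\|_q\big)\le7\sqrt{CL\gamma_I}.
\]
For a minimizing $k$, let $\chi_n$ be $a_n-\ip k{z_n}_q$ minus its mean on $I$. Then $|\chi_n|\le1+2L\sqrt C\le3L\sqrt C$. Testing with $\phi=\chi/(3L\sqrt C)$ gives $\EE_I\chi_n^2\le21CL^{3/2}\sqrt{\gamma_I}$. The sequence $a_n-\chi_n$ is linear in $\hnu_n$ on $I$, so the least-squares error of $a$ on $I$ is no larger.

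Sum over an orthonormal basis of $V$; the component of $u_n$ orthogonal to $V$ is constant. Then average over cells, using $\Gamma(\cP)=\sum_I\gamma_I|I|/N$ and the concavity of the square root.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:fit}}

Work on the events of \eqref{e:snap} and Lemma~\ref{l:noise}, and put $g^t=\Q_{\cP_t}u$. Suppose $\cP_t$ has at most $M$ cells. Then $\|\hu^t-g^t\|_N\le\zeta$. If $v$ is a difference of two averages of histograms, \eqref{e:norm} gives
\begin{equation}\label{e:sd}
\big|\sd_n\ip{\hu_n^t}v-\sd_n\ip{g_n^t}v\big|\le2\sqrt C\zeta=\sqrt{b/2}.
\end{equation}

\emph{Step 1: every $\cP_t$ has at most $M$ cells.} Assume this for all rounds $s<t$. Consider two episodes whose aggregates lie in the same set of the cover defining $M(b)$. The difference $v$ of their histograms has $\|Fv\|_2\le b+2\iota=2b$. An orthogonal projection that fixes constants does not increase variance, and a standard deviation is at most half the range. Proposition~\ref{p:rec} therefore gives
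\[
\sd_n\ip{g_n^s}v\le\sd_n\ip{u_n}v\le\tfrac52\sqrt{2Lb}.
\]
By \eqref{e:sd},
\begin{equation}\label{e:close}
\Var_n\ip{\hu_n^s}v\le25Lb+b\le26Lb.
\end{equation}
Hence $D_t(v)\le\omega$, and the two episodes cannot both be centers. So $\cP_t$ has at most $M$ cells.

\emph{Step 2: some round has small $\Gamma$.} Let $\bar u=\EE_nu_n$. The vectors $g_n^t-\bar u$ have mean zero and lie in $V$. Let $G_t$ be their covariance operator on $(V,\ip\cdot\cdot_q)$, so $\tr G_t\le1$. Put $\Lambda_t=\zeta^2I+\sum_{s<t}G_s$. Then
\[
\prod_{t=1}^T\big(1+\tr(\Lambda_t^{-1}G_t)\big)\le\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le(1+T/\zeta^2)^d\le2^T.
\]
Hence some round $t$ has $\tr(\Lambda_t^{-1}G_t)\le1$.

In that round, let $v_n=\hnu_n-\bar\nu_n^t$, and let $x_n$ be the projection of $v_n/q$ onto $V$. Since $\sqrt{D_t}$ is a seminorm, $D_t(v_n)\le4\omega$. By \eqref{e:norm} and \eqref{e:sd},
\[
\ip{x_n}{\Lambda_tx_n}_q\le\frac b2+\sum_{s<t}\Var_j\ip{g_j^s}{v_n}\le Tb+2D_t(v_n)\le209\,TLb.
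\]
The array $(v_n)$ has mean zero and is fixed by $\Q_{\cP_t}$. By Cauchy--Schwarz,
\[
\Gamma(\cP_t)=-\EE_n\ip{g_n^t-\bar u}{x_n}_q\le\Big(\tr(\Lambda_t^{-1}G_t)\cdot\EE_n\ip{x_n}{\Lambda_tx_n}_q\Big)^{1/2}\le\sqrt{209\,TLb}.
\]

\emph{Step 3: the output is accurate.} In every round, $\Gamma(\cP_t)=-\EE_n\ip{g_n^t}{\hnu_n-\bar\nu_n^t}$, so $|\widehat\Gamma_t-\Gamma(\cP_t)|\le\sqrt{b/2}$. The selected round therefore has $\Gamma\le16\sqrt{TLb}$. By Lemma~\ref{l:affine},
\[
\big(\EE_n\|\hu_n-r(\nu_n)^\circ\|_q^2\big)^{1/2}\le\zeta+L\iota+\big(84\,dCL^{7/4}(Tb)^{1/4}\big)^{1/2}.
\]
With $a=\alpha/(dCL)$, we have $T=O(d\log(2/(c_0a)))$. Hence $Tb=O(c_0\log(2/c_0))\,da^8$, and the right side is at most $\alpha$ for a small absolute $c_0$.\qed

\subsection{Planning}\label{app:plan}

Let $\tilde\nu^\pi$ be the flow of $\pi$ in the empirical model. We use two further events.

\emph{Flows.} The first is that $\|\tilde\nu_h^\pi-\nu_h^\pi\|_1\le\tau$ for all $h$ and $\pi$. It holds if the initial law and all transition laws are estimated within $\tau/H$ in $\ell_1$. Each state--action pair is visited at least $N\lambda/2$ times, except with probability $e^{-N\lambda/8}$. An empirical law of $k$ draws has $\ell_1$ error above $s$ with probability at most $2^Se^{-ks^2/2}$. So $N=O(H^2(S+\log(H/\delta))/(\lambda\tau^2))$ episodes give probability $1-\delta/5$.

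\emph{Coverage.} The second is that, for every $(\theta,p)$-covered $\pi$ and every $h$, at least $pN/2$ episodes have their aggregate within $3\theta$ of $m_h^\pi$. To bound its probability, choose a maximal set of such points $m_h^\pi$ with pairwise distances above $2\theta$. Their $\theta$-balls are disjoint, so there are at most $1/p$ of them. Each ball contains at least $pN/2$ logged aggregates, except with probability $e^{-pN/8}$. By maximality, $N\ge8p^{-1}\log(5H/(p\delta))$ gives probability $1-\delta/5$.

\begin{lemma}[Planning error]\label{l:plan}
Assume these two events with $\tau\le\lambda/3$, and \eqref{e:snap} with $\iota\le1/3$. Suppose that $\sum_nw_n\|\hu_{n,h}-r_h(\nu_{n,h})^\circ\|_q\le\beta$ for all $h$ and all $w\in\cW$. Then every $(\theta,p)$-covered $\pi$ satisfies
\[
J(\pi;\pi)-J(\heta;\pi)\le H\big(8\sqrt C\beta+4\iota+4\tau+13\sqrt{L\theta}\big).
\]
\end{lemma}

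\begin{proof}
Let $\Psi^\star(\eta,w;\pi,w')$ be \eqref{e:psi} evaluated with the true laws $\nu_{n,h}$, the true rewards $r_{n,h}=r_h(\nu_{n,h})$, and the true flows $\nu^\eta,\nu^\pi$. We compare it with $\Psi(\tilde\nu^\eta,w;\tilde\nu^\pi,w')$. Every empirical flow is at most $\frac43C\nu_{1,h}\le2Cq$ at stage $h$. By \eqref{e:norm}, replacing $\hu_{n,h}$ by $r_{n,h}^\circ$ costs at most $4\sqrt C\beta$ per stage. The centering may then be removed. Replacing the estimated laws by the true ones costs at most $2\iota+2\tau$ per stage. So the two functions differ by at most $e=H(4\sqrt C\beta+2\iota+2\tau)$.

On the diagonal, monotonicity gives
\[
\Psi^\star(\eta,w;\eta,w)=\frac12\sum_h\sum_{n,j}w_{h,n}w_{h,j}\ip{r_{n,h}-r_{j,h}}{\nu_{n,h}-\nu_{j,h}}\le0.
\]
By the minimax theorem on $\cD\times\cW^H$, we get $\min\max\Psi^\star=\max\min\Psi^\star\le0$. The solution $(\heta,w)$ of the linear program therefore satisfies $\Psi^\star(\heta,w;\pi,w')\le2e$ for all $\pi$ and $w'$.

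Now let $\pi$ be covered. Take $w'_h\in\cW$ uniform on the episodes whose aggregate is within $3\theta$ of $m_h^\pi$. With $\bar r_h=\sum_nw_{h,n}r_{n,h}$, the bracket of such an episode $j$ in $\Psi^\star$ equals
\[
\ip{r_{j,h}}{\nu_h^\pi-\nu_h^{\heta}}+\ip{r_{j,h}-\bar r_h}{\nu_{j,h}-\nu_h^\pi}.
\]
In the first term, replacing $r_{j,h}$ by $r_h(\nu_h^\pi)$ costs at most $2\min\{1,3L\theta\}\le2\sqrt{3L\theta}$. By Proposition~\ref{p:rec}, the second term is at least $-5\sqrt{3L\theta}$. Summing over stages gives $J(\pi;\pi)-J(\heta;\pi)\le2e+7H\sqrt{3L\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:plan}]
The claim is trivial if $\alpha^2>p$. Otherwise, \eqref{e:NK} gives both events with $\tau=\alpha\lambda/3$. By the proof of Theorem~\ref{t:fit} and Cauchy--Schwarz, we may take $\beta=\alpha\sqrt{2/p}$. Since $\iota,\tau\le\alpha$, Lemma~\ref{l:plan} gives the bound. The four events hold together with probability at least $1-4\delta/5$.
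\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
With the stated $\alpha$ and $\theta=\theta_\eps$, each term in Theorem~\ref{t:plan} is at most $\eps^2/(32LH)$. So every $\eps$-equilibrium $\pi$ has $J(\pi;\pi)-J(\heta;\pi)\le\eps^2/(16LH)$. Proposition~\ref{p:wit} gives $\gap(\heta)\le\eps$. The resource bounds follow from \eqref{e:NK}, $S\le1/\lambda$ and $M(b)\le(5/b)^d$.
\end{proof}

\subsection{Sharper bounds}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{t:coco}]
Use the same four events, with the stronger form of Lemma~\ref{l:noise}. By Hoeffding's inequality, with probability $1-\delta/5$, all entries of the empirical covariance matrices of the vectors $r_h(\nu_{n,h})$ are within $\alpha^2/4$ of their true values. Fix a stage. Then $s(v)\le\sd_n\ip{r(\nu_n)}v+\alpha$ whenever $\|v\|_1\le2$.

By \eqref{e:close} and $26Lb\le\alpha^2$, the averaging step creates at most $M$ cells. Let $i$ and $j$ share a cell, and put $v=\hnu_i-\hnu_j$. Then $\sd_n\ip{\hu_n}v\le2\alpha$. Theorem~\ref{t:fit} and \eqref{e:norm} give
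\[
s(\nu_i-\nu_j)\le s(v)+2\iota\le3\alpha+2\sqrt C\alpha+2\iota\le6\sqrt C\alpha.
\]
By \eqref{e:coco} and \eqref{e:B}, every such pair satisfies $\|r(\nu_i)-r(\nu_j)\|_\infty\le\beta_0$, where $\beta_0=(6LB\sqrt C\alpha)^{1/2}$.

Thus the cell mean of $\tilde u-\xi$ is within $\beta_0+3\iota/2$ of $r(\nu_n)^\circ$ for every $n$. The array of cell means of $\xi$ has $\|\cdot\|_N$-norm at most $\|\Q_\cP\xi\|_N\le\zeta\sqrt p/2$. It contributes at most $\zeta$ under any $w\in\cW$. So Lemma~\ref{l:plan} applies with $\beta=2\beta_0$. For small $c_2$ its bound is at most $\eps^2/(16LH)$, and Proposition~\ref{p:wit} gives $\gap(\heta)\le\eps$.

It remains to remove $\log(1/p)$ from the sample size. If $\log(1/p)\le(5/b)^d$, it is absorbed by the exponentiated factor. Otherwise, we bound the two unions in which it arises differently.

In the coverage event, the separated set lies in the unit ball, so it has at most $(2/\theta_\eps)^d$ points. In Lemma~\ref{l:noise}, we reduce the number of partitions by rounding. Before each call to \textsc{Cluster}, round the entries of the matrix of the form to multiples of $b/8$, and raise the threshold by $b/4$. This changes each $D(\hnu_n-\hnu_j)$ by at most $b/4$. Every pair within the old threshold is still accepted, and every accepted pair is within the old threshold plus $b/2$. The preceding estimates therefore hold with larger absolute constants, which smaller $c_0$ and $c_2$ absorb. The entries are bounded by $T\poly(1/\lambda)$, because least squares does not increase the mean square of any coordinate of $\tilde u$. The logarithm of the number of possible partitions is then $O(S^2\log(T/(\lambda b)))$, which does not involve $N$.
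\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:full}]
Take $\iota=\tau=\lambda\eps^2/(256LH^2)$. Under \eqref{e:snap}, every pair appears in every snapshot, so each $r_h(\nu_{n,h})$ is observed exactly. Apply Lemma~\ref{l:plan} with $\beta=0$, and then Proposition~\ref{p:wit}. The sample sizes needed for the three events do not involve $d$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Here $n$ is the number of input bits. Let $g(x)=\phi_0(\ip wx)$ on $\{0,1\}^n$, where $w$ has nonnegative integer entries with sum at most $n$, and $\phi_0$ is Boolean. Parities have this form. So do $\log_2n$-juntas, with weights $1,2,4,\dots$ on the relevant bits. We receive uniform examples whose labels are flipped with probability $\sigma\in\{0,1/4\}$. We must predict $g(x^*)$ at a fresh uniform point $x^*$.

\emph{The game.} Take $H=1$, actions $\{0,1\}$, and $n'=n+3$ equally likely states $1,\dots,n,+,-,0$. Let $a_i$ be the probability of action $1$ in state $i$. Put $f^\star(i,1)=w_i/n$ for $i\in[n]$ and $f^\star(\pm,1)=\pm1/(8n)$, with all other features zero. The rescaled aggregate is
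\[
t=nn'm=\sum_{i=1}^nw_ia_i+(a_+-a_-)/8.
\]
Let $\phi:\RR\to[0,1]$ be $2$-Lipschitz and equal to $\sigma+(1-2\sigma)\phi_0(j)$ within $1/4$ of each integer $j\in[0,n]$. State $i\in[n]$ pays $1$ for action $x_i^*$, and the states $\pm$ pay $1$ for action $0$. Their other actions pay $0$. State $0$ pays $\phi(t)$ for action $1$ and $1-\phi(t)$ for action $0$. Assumption~\ref{a:rep} holds with $L=2nn'$.

Put $\eps=1/(32nn')$. In any $2\eps$-equilibrium, $\sum_{i\le n}|a_i-x_i^*|+a_++a_-\le1/(16n)$, so $|t-\ip w{x^*}|\le1/16$. The wrong action in state $0$ then loses $1-2\sigma\ge1/2$. Hence that state plays $g(x^*)$ with probability at least $1-1/(8n)$.

\emph{The logs.} Let $\theta=\theta_\eps$, whose reciprocal is an integer. Given an example $x$, each state $i\in[n]$ plays $x_i$ with probability $1-\theta$. Set $a_0=1/2$, and draw $a_+$ and $a_-$ independently and uniformly from $\{\theta,2\theta,\dots,1-\theta\}$. Assumption~\ref{a:exp} holds with $\lambda=\theta/n'$ and $C=1/\theta$. We have $|t-\ip wx|\le n\theta+1/8\le1/4$. So an episode can be simulated from one labelled example, by paying $1$ in state $0$ exactly when the action equals the label. For $\sigma=0$ these rewards are noiseless.

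\emph{Coverage.} The variable $\ip wx$ takes at most $n+1$ values. With probability at least $1-\delta$ over $x^*$, the value $\ip w{x^*}$ therefore has probability at least $\delta/(n+1)$. For any $2\eps$-equilibrium, some grid pair makes $(a_+-a_-)/8$ match its offset $t-\ip w{x^*}$ within $\theta$. A logged episode with this pair and with $\ip wx=\ip w{x^*}$ has $t$ within $(n+1)\theta$ of the target, and hence $m$ within $\theta$. So coverage holds with $p=\delta\theta^2/(n+1)$.

All parameters are polynomial in $n$ and $1/\delta$. The assumed algorithm thus predicts $g(x^*)$ in polynomial time, with error probability at most $2\delta$. This learns juntas. For parities, repeated predictions at $x^*$ and $x^*\oplus\mathbf e_i$ recover $w_i$.

The game above satisfies Assumption~\ref{a:mon}(i). To satisfy (ii) instead, take $H=2$ and pay nothing at stage $0$. An agent whose reward was $r$ now moves to a winning state with probability $1/4+r/2$, and otherwise to a losing state. At stage $1$ the winning state pays $1$, the losing state pays $0$, the feature is zero, and logged actions are uniform. Rewards no longer depend on the population, and each stage-$1$ pair has logged mass at least $1/8$. All gaps are halved, so the same reduction applies.
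\end{proof}

We now verify the comparison with \citet{makkar} stated after Theorem~\ref{t:hard}. The one-step junta games with a given $x^*$ form a class of cardinality $2^{O(n)}$. Two of them that encode the same junta have equal values against the equilibrium. Two different juntas disagree on at least an $n^{-2}$ fraction of inputs. Their logged squared reward error is then at least $1/(n^2n')$, while their values differ by at most $1/n'$. So the coefficient $\kappa_{\mathrm{uni}}$ in Corollary~1 of that paper is at most $n$.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
(a) Take $d$ equally likely states, actions $\{0,1\}$, and features $f^\star(i,1)=\mathbf e_i$, $f^\star(i,0)=0$. Put $x=m-\one/(2d)$ and $s=25d\eps\le1/(4d)$. Action $0$ pays $1/2$. Action $1$ in state $i$ pays $1/2+A_\pm(x)_i$, where
\[
A_\pm(x)=-x/2\pm\tfrac14(s-\|x\|_2)_+\mathbf e_1.
\]
If $v$ is an increment of $x$ and $a$ is the corresponding increment of $A_\pm$, then $\|a+v/2\|_2\le\|v\|_2/4$. Hence $\|a\|_2\le\frac34\|v\|_2$ and $\|a\|_2^2\le-\ip av$. Both games are therefore cocoercive with $L=1$.

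Under any policy, a worse action in any state has population mass at least $1/(4d)$. So $\gap_\pm\ge\|A_\pm(x)\|_2/(4d)$. Moreover,
\[
\|A_+(x)\|_2+\|A_-(x)\|_2\ge\max\{\|x\|_2,(s-\|x\|_2)/2\}\ge s/3.
\]
It follows that no policy is an $\eps$-equilibrium of both games. Every $\eps$-equilibrium of either game has $\|x\|_2\le s$, since $A_\pm(x)=-x/2$ outside that ball.

Draw the logged action probabilities independently and uniformly from $[1/4,3/4]$. Then $x$ is uniform on a cube of side $1/(2d)$ that contains the ball. This gives $\lambda=1/(4d)$ and $C=4$. It also gives the stated coverage, by considering a subcube of side $\theta_\eps/\sqrt d$. For a unit vector $v$, the range of $\ip{A_\pm(x)}v$ is at most $3/(8\sqrt d)$. Its standard deviation is at least $1/(4\sqrt{12}\,d)-1/(32d)$. Hence $B\le10\sqrt d$.

The data of the two games coincide unless some episode has $\|x\|_2<s$. This has probability at most $N(4ds)^d$, which must be at least $1/3$.

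(b) Take one state, three actions and $f_\pm=(1,-1,\pm1)$. Put $e=\ip{f_\pm}\nu\mp1/3$ and $r_\pm(\nu)=(\frac34,\frac34,\frac14)-ef_\pm/8$. These games satisfy \eqref{e:coco} with $L=1$. Log only the uniform policy. It has $e=0$ in both games, so the data agree.

Action $3$ always loses at least $1/3$, and action $2$ pays $e/4$ more than action $1$. The unique equilibria are therefore $(\frac23,\frac13,0)$ and $(\frac13,\frac23,0)$. Each has $e=0$ in its own game, so it is $(0,1)$-covered.

A $0.01$-equilibrium has $\nu_3\le0.03$. In game $+$, the inequality $\nu_1\le\nu_2$ would then give $e\le-0.3$ and a gap of at least $0.485\cdot0.075>0.01$. So $\nu_1>\nu_2$ in game $+$. By symmetry, $\nu_1<\nu_2$ in game $-$.
\end{proof}

\end{document}
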